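# Tracking Spectral Vertex Sparsifiers Over Dynamic Distributed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral vertex sparsifier, or approximate Schur complement, summarizes a large graph as seen from $k$ chosen vertices. One such summary can be sent in $\tilde O(k/\epsilon^2)$ bits. We ask how many bits are needed to keep it correct at all times while the graph changes. For polynomially bounded weights and unrestricted local computation, we give a deterministic one-way protocol that sends $\tilde O(k/\epsilon^4)$ bits in total over any number of edge insertions, or any number of edge deletions. The size of the graph enters only through logarithms. When both kinds of update occur, only the rarer kind is charged. For constant $\epsilon$, a coordinator can thus follow the Schur complement of a growing distributed graph at the cost that Zhu, Liu and Bi pay for one snapshot, up to poly-logarithmic factors. We also settle the problem for arbitrary increasing sequences of Laplacians with polynomially bounded nonzero spectrum: for small $\epsilon$ and $k\ge\epsilon^{-6}$, the optimal cost is $k/\epsilon^6$ up to poly-logarithmic factors.

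## 1. Introduction

The Schur complement $SC(G,T)$ of an $n$-vertex graph $G$ is a graph on a set $T$ of *terminals* that has the same electrical behavior on $T$ as $G$. Zhu et al. (2021) studied it in the message passing model, where the edges of $G$ are divided among $s$ sites that talk to a coordinator. Their main observation concerns the set $B$ of *boundary* vertices, those with edges at two or more sites. Each site may eliminate every vertex outside $T\cup B$ by itself and send a sparsifier of what remains. This costs $\tilde O(|T\cup B|s)$ bits for constant accuracy, however large the local graphs are.

That independence is lost when the graph changes. The dynamic version of their algorithm pays for every update, under an assumption on how quickly its sparsifier changes. A site could instead maintain an online sparsifier of its whole local graph, but it then pays for every vertex. This suggests the following question.

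*Can the eliminated vertices remain free when the Schur complement must be correct at every moment?*

There is reason to expect a negative answer. Suppose a site keeps $k$ vertices, which we call its *ports*. Let two interior hubs be adjacent to complementary halves of the ports, and insert a heavy edge between the hubs. The Schur complement changes by a dense rank-one matrix that takes $\Omega(k)$ bits to name. An insertion sequence can cause $\Omega(k)$ significant rank-one changes, so $k^2$ looks like the natural cost. We show that the cost is nearly linear.

**Table 1.** Total bits sent by one site with $k$ ports over $m$ insertions, for constant $\epsilon$ and polynomially bounded weights.

| Method | Cost |
|---|---|
| Forwarding sparsifier changes (Zhu et al., 2021; conditional) | $\tilde O(k+m)$ |
| Online sparsification of the local graph (Zhu et al., 2019) | $\tilde O(n)$ |
| Online row sampling (Cohen et al., 2016) of the rank-one changes | $\tilde O(k^2)$ |
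| Thm. 1 (local computation unrestricted) | $\tilde O(k)$ |
| Lower bound for one snapshot | $\Omega(k)$ |

**Our Contributions.** Write $A\approx_\epsilon A'$ if $e^{-\epsilon}A'\preceq A\preceq e^\epsilon A'$, where $0<\epsilon\le1$. Input graphs may have parallel edges. Their weights are *polynomially bounded*: each is at least 1, and the total is at most $n^{O(1)}$ at all times. We count communication only, and our protocols do not run in polynomial time.

(1) We answer the question for one site, and hence for many. The notation $\tilde O$ hides factors poly-logarithmic in $n$, $1/\epsilon$ and the parameters $k,\mu,\kappa$ below.

**Theorem 1 (Schur Complement Tracking).** *A site holds an $n$-vertex graph $G$ with polynomially bounded weights and a port set $X$ that may grow up to size $k$. Starting from an arbitrary graph, $G$ undergoes $m^+$ edge insertions and $m^-$ edge deletions in any order. Let $\mu=\min(m^+,m^-)$. There is a deterministic one-way protocol that sends $\tilde O((k+\mu)/\epsilon^4)$ bits in total, under which the coordinator holds a Laplacian $H\approx_\epsilon SC(G,X)$ at all times.*

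**Corollary 1.** *Let the edges of such a graph be divided among $s$ sites. Let $B$ contain every vertex that is ever a boundary vertex, and assume that the sites know $T$ and the current boundary. The coordinator can maintain $H\approx_\epsilon SC(G,T)$ with total communication $\tilde O((|T\cup B|s+\sum_i\mu_i)/\epsilon^4)$, where $\mu_i$ is the value of $\mu$ at site $i$.*

If each site only inserts or only deletes, then every $\mu_i$ is zero. Since the protocol is deterministic, the updates may depend on its output. For constant $\epsilon$, Thm. 1 is optimal up to poly-logarithmic factors.

(2) Insertions make the Schur complement increase in the Loewner order. We determine how much this property gives on its own. Call a Laplacian *$\kappa$-bounded* if its nonzero eigenvalues lie in $[1/\kappa,\kappa]$.

**Theorem 2 (Monotone Laplacians).** *A site observes a sequence $L_0\preceq L_1\preceq\cdots$ of $\kappa$-bounded Laplacians on $k$ vertices, and the coordinator must hold $H_t\approx_\epsilon L_t$ at every step.*

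*(a) A deterministic one-way protocol achieves this with $\tilde O(k/\epsilon^6)$ bits in total.*

*(b) If $\epsilon$ is below an absolute constant, $k\ge\epsilon^{-6}$ and $\kappa\ge3$, then every protocol that is correct throughout with probability $2/3$ sends $\Omega\big(k/(\epsilon\log(1/\epsilon))^6\big)$ bits in the worst case.*

Individual edge weights may rise and fall in Thm. 2. Part (b) shows that the exponent 4 in Thm. 1 cannot be obtained from monotonicity alone.

(3) Both protocols come from two tools. The first compresses the *entire history* of a monotone sequence, given in advance, into nearly linear space (Thm. 3). The second turns any such offline code, in any metric space, into an online protocol (Lemma 3).

**Related Work.** Our model is that of distributed functional monitoring (Cormode et al., 2011). Online sparsification (Cohen et al., 2016; Goranci et al., 2026a) handles insertions with $\tilde O(n/\epsilon^2)$ edges when no vertex is eliminated. Goranci et al. (2026b) use the fact that a partially dynamic graph changes significantly only $\tilde O(n/\epsilon)$ times. We use the same principle, through a determinant potential, but resending a sparsifier at each change would cost $k^2$.

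Dynamic Schur complements were developed by Durfee et al. (2019), and Goranci et al. (2026c) recently obtained poly-logarithmic recourse per update in incremental graphs. These data structures aim at fast running time. They promote the endpoints of updated edges to terminals, so their total recourse bounds grow with the number of updates. We borrow that promotion for the rarer kind of update only. To our knowledge, no earlier bound is nearly linear in $k$ and poly-logarithmic in $n$ for arbitrarily long insertion sequences.

## 2. Encoding the History of a Schur Complement

In this section the encoder sees the whole sequence. We first show how to describe a matrix on a known subspace, then how to describe the directions in which it grows, and finally combine the two over a tree of time intervals.

**Notations and Definitions.** We identify symmetric matrices with quadratic forms and write $\|x\|_A^2=x^TAx$. Let $d(A,A')$ be the least $\eta$ with $A\approx_\eta A'$. This is a metric that may take the value $\infty$. The Schur complement is the Laplacian defined by
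$$x^T SC(G,X)\,x=\min\{y^TL_Gy:\ y|_X=x\}.\tag{1}$$
By (1), it is monotone in $L_G$, it preserves $\approx_\eta$, and it can be computed in stages. For polynomially bounded weights it is $\kappa$-bounded with $\kappa=n^{O(1)}$. Indeed, its eigenvalues are at most twice the total weight, and the usual path bound shows that the nonzero ones are at least $n^{-2}$.

With each $\kappa$-bounded Laplacian $L$ we associate
$$M=L+I/\kappa,\qquad\text{so that}\quad I/\kappa\preceq M\preceq2\kappa I.$$
A matrix has *width* $J$ if it is a finite sum of terms $zz^T$ in which each $z$ has at most $J$ nonzero entries (Boman et al., 2005). Thus $M$ has width 2.

An *$\eta$-code of length $\beta$* for a class of sequences assigns a $\beta$-bit string to each member, so that members with the same string are within distance $\eta$ at every index.

**Describing a Form on a Subspace.** We use the theorem of Batson et al. (2012): any sum $\sum_i y_iy_i^T$ with $y_i\in\mathbb R^r$ is $\approx_\sigma$ to a nonnegative combination of $O(r/\sigma^2)$ of its terms.

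**Lemma 1.** *Let $Z$ be a $k\times k$ matrix of width $J$ with $I/\rho\preceq Z\preceq\rho I$ and $\rho\ge2$. Let $W$ be an $r$-dimensional subspace known to the decoder. For $0<\sigma\le1$, a string of $O(rJ\sigma^{-2}\log(k\rho/\sigma))$ bits specifies a form on $W$ that is $\approx_\sigma$ to the restriction of $Z$.*

*Proof.* Project the sparse vectors of $Z$ orthogonally onto $W$ and sparsify with accuracy $\sigma/2$. This gives $O(r/\sigma^2)$ rescaled vectors $y_i$ with $\|y_i\|^2\le2\rho$. For each one, write down the support of the sparse vector it came from. The projections of those coordinate axes span a known subspace of dimension at most $J$ that contains $y_i$. Write the coordinates of $y_i$ in a fixed orthonormal basis of that subspace. Precision $(\sigma/k\rho)^{O(1)}$ changes the sum by at most $\sigma/(10\rho)$ in norm, which adds at most $\sigma/2$ to the distance. □

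**Guides.** Let $L\preceq L'$ be $\kappa$-bounded, with associated matrices $M\preceq M'$, and put $\Delta=M'-M$. A *$\sigma$-guide* on $W$ is a form $Z$ that satisfies, on $W$,
$$\Delta\preceq Z\preceq3(\Delta+\sigma^2M').\tag{2}$$
A guide lets the decoder find directions that grow by a relative amount of only $O(\sigma^2)$. Its cost is the source of the difference between Thms. 1 and 2.

**Lemma 2.** *Let $0<\sigma\le1$, and let $W$ be a known subspace of dimension $r$.*

*(a) A $\sigma$-guide can be specified with $\tilde O(r/\sigma^4)$ bits.*

*(b) If $L=SC(G,Y)$ and $L'=SC(G',Y)$, where $G\subseteq G'$ have polynomially bounded weights, then $\tilde O(r/\sigma^2)$ bits suffice.*

Part (b) uses the localization theorem of Schild et al. (2018, Thm. 1.5). If $\partial$ is the weighted incidence matrix of an $n$-vertex graph, so that $\partial^T\partial$ is its Laplacian, then the entrywise absolute value of $\Pi=\partial(\partial^T\partial)^+\partial^T$ has spectral norm $O(\log^2n)$. The weights are arbitrary, and merging parallel edges does not change this norm.

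*Proof.* (a) Let $\theta=\sigma^2/2$. By Lemma 1, specify forms $A\approx_\theta M$ and $A'\approx_\theta M'$ on $W$. Then $Z=e^\theta A'-e^{-\theta}A$ satisfies $\Delta\preceq Z\preceq\Delta+2\sinh(\sigma^2)M'$, which implies (2).

(b) We construct a matrix of width $\tilde O(\sigma^{-2})$ that need only be sent to constant accuracy.

*Step 1: writing $\Delta$ as a sum of energies.* Let $F$ be the set of added edges, $w(F)$ its total weight, and $S_\lambda=SC(G+\lambda F,Y)$. Let $\Phi_\lambda x$ be the minimizer in (1) for $G+\lambda F$, taken to be zero on components that miss $Y$. Using it as a test vector gives, for $\lambda,\lambda'\ge0$,
$$S_{\lambda'}\preceq S_\lambda+(\lambda'-\lambda)\Phi_\lambda^TL_F\Phi_\lambda.$$
Put $D_\lambda=\lambda\Phi_\lambda^TL_F\Phi_\lambda$. It follows that
$$S_{2\lambda}-S_\lambda\preceq D_\lambda\preceq2(S_\lambda-S_{\lambda/2}).$$
The maximum principle gives $\|\Phi_0x\|_\infty\le\|x\|_\infty$, so also $S_\lambda-S_0\preceq4\lambda w(F)I$. Choose $R=O(\log(n/\sigma))$ with $4\cdot2^{-R}w(F)\le\sigma^2/\kappa$. Summing over $\lambda=2^{-1},\dots,2^{-R}$ yields
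$$\Delta-\sigma^2I/\kappa\preceq\sum_\lambda D_\lambda\preceq2\Delta.\tag{3}$$

*Step 2: expressing each energy through edges on $Y$.* Fix $\lambda$. Add to $G+\lambda F$ the graph on $Y$ with Laplacian $S_\lambda$, and define $\partial$ and $\Pi$ for this combined graph. Write $S_\lambda=\sum_fa_fa_f^T$, where $a_f$ is the 2-sparse row of $\partial$ for the new edge $f$.

Let $y=\Phi_\lambda x$. The Laplacian of $G+\lambda F$ maps $y$ to $S_\lambda x$, padded with zeros. Hence $\partial^T\partial y=2S_\lambda x=2\partial^Tq$, where $q_f=a_f^Tx$ on the new edges and $q=0$ elsewhere. Therefore $\partial y=2\Pi q$. Reading off the rows in $F$ gives
$$D_\lambda=\sum_{e\in F}g_eg_e^T,\qquad g_e=\sum_fc_{ef}a_f,\qquad c_{ef}=2\Pi_{ef}.$$
By localization, the matrix $\bar C=(|c_{ef}|)$ has norm at most $\Gamma=O(\log^2n)$.

*Step 3: reducing the width.* We use Maurey's empirical method. The vector $\phi=\sum_{j\ge0}(\bar C^T\bar C/2\Gamma^2)^j\mathbf 1$ is positive, and $\bar C^T\bar C\phi\le2\Gamma^2\phi$ entrywise. Let $\psi=\bar C\phi$. Define a random vector
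$$\xi_e=\operatorname{sgn}(c_{ef})\frac{\psi_e}{\phi_f}\,a_f\quad\text{with probability}\quad\frac{|c_{ef}|\phi_f}{\psi_e},$$
with $\xi_e=0$ if $\psi_e=0$. Then $\mathbb E\xi_e=g_e$, and
$$\sum_e\mathbb E\,\xi_e\xi_e^T=\sum_f\frac{(\bar C^T\psi)_f}{\phi_f}a_fa_f^T\preceq2\Gamma^2S_\lambda\preceq2\Gamma^2L'.$$
Let $z_e$ be the mean of $J=\lceil2R\Gamma^2/\sigma^2\rceil$ independent copies of $\xi_e$. Then $\mathbb E\,z_ez_e^T=g_eg_e^T+\operatorname{Cov}(\xi_e)/J$. So the matrix $\tilde D_\lambda=\sum_e\mathbb E\,z_ez_e^T$ has width $2J$ and satisfies
$$D_\lambda\preceq\tilde D_\lambda\preceq D_\lambda+\sigma^2L'/R.$$

Set $Z_0=\sum_\lambda\tilde D_\lambda+\sigma^2I/\kappa$. By (3), $\Delta\preceq Z_0\preceq2\Delta+\sigma^2M'$. Apply Lemma 1 to $Z_0$ with accuracy $1/5$ and multiply the result by $e^{1/5}$. This gives $Z_0\preceq Z\preceq1.5Z_0$ on $W$, which implies (2), at a cost of $\tilde O(rJ)$ bits. □

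**The History Code.** During a short time interval, few directions grow appreciably. Naming those directions in $\mathbb R^k$ would be too expensive. We name them inside the subspace already found for the parent interval, where the cost is proportional to the dimension of that subspace.

**Theorem 3.** *Let $0<\eta\le1$. The class of sequences $L_0\preceq\cdots\preceq L_N$ of $\kappa$-bounded Laplacians on $k$ vertices has an $\eta$-code of length $\tilde O(k/\eta^6)$. For sequences $L_t=SC(G_t,Y)$, where $|Y|=k$ and $G_0\subseteq\cdots\subseteq G_N$ have polynomially bounded weights, length $\tilde O(k/\eta^4)$ suffices. Here $\tilde O$ also hides factors poly-logarithmic in $N/\eta$.*

By repeating the last term, assume that $N$ is a power of two. The dyadic intervals $\nu=[a,b]$ of $[0,N]$ form a binary tree with $h=1+\log_2N$ levels. Let $\nu^*$ be the parent of $\nu$, and let $\Delta_\nu=M_b-M_a$. When $\nu$ is the root, put $W_{\nu^*}=\mathbb R^k$ and $P_{\nu^*}=I$.

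**Algorithm 1** *HistoryCode*, with $\sigma=\eta/(200h^2)$

1. Record when connected components of the $L_t$ merge, starting from singletons.
2. For each node $\nu=[a,b]$, from the root downwards:
   - Record forms $A_\nu\approx_\sigma M_a$ and $A'_\nu\approx_\sigma M_b$, and a $\sigma$-guide $Z_\nu$ for the pair $M_a\preceq M_b$, all on $W_{\nu^*}$.
   - Diagonalize $Z_\nu$ in an $A_\nu$-orthonormal basis of $W_{\nu^*}$. Let $W_\nu$ be spanned by the basis vectors with eigenvalue above $8\sigma^2$.
   - Let $Q_\nu$ be the $A_\nu$-orthogonal projection of $W_{\nu^*}$ onto $W_\nu$, and let $P_\nu=Q_\nu P_{\nu^*}$.

The subspaces and projections are not recorded, because the decoder computes them from the forms.

*Proof.* (Theorem 3)

*Length.* The kernels of the $L_t$ decrease, so there are fewer than $k$ merges, and Step 1 takes $\tilde O(k)$ bits. On $W_\nu$, (2) gives
$$8\sigma^2e^{-\sigma}M_a\preceq Z_\nu\preceq3(1+\sigma^2)\Delta_\nu+3\sigma^2M_a.$$
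Thus $M_b\succeq(1+\sigma^2)M_a$ on $W_\nu$, while $M_b\succeq M_a$ everywhere. By the Courant–Fischer theorem,
$$\det M_b/\det M_a\ge(1+\sigma^2)^{\dim W_\nu}.$$
These ratios telescope along a level of the tree. The dimensions on one level therefore sum to at most $2k\sigma^{-2}\ln(2\kappa^2)$, and $\sum_\nu\dim W_{\nu^*}=\tilde O(k/\sigma^2)$. By Lemmas 1 and 2, each dimension costs $\tilde O(\sigma^{-4})$ bits in general and $\tilde O(\sigma^{-2})$ bits for Schur complements. This gives both lengths.

*One projection.* Fix $\nu=[a,b]$ and $w\in W_{\nu^*}$. By the definition of $W_\nu$,
$$\|w-Q_\nu w\|_{\Delta_\nu}\le\|w-Q_\nu w\|_{Z_\nu}\le\sqrt8\,\sigma\|w\|_{A_\nu}\le3\sigma\|w\|_{M_a}.\tag{4}$$
Since $Q_\nu$ is $A_\nu$-orthogonal, $\|Q_\nu w\|_{M_a}\le e^\sigma\|w\|_{M_a}$. For $t\in[a,b]$ we have $0\preceq M_t-M_a\preceq\Delta_\nu$, so (4) gives
$$\|Q_\nu w\|_{M_t-M_a}\le\|w\|_{M_t-M_a}+3\sigma\|w\|_{M_a}.$$
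Combining these two bounds by the triangle inequality in $\mathbb R^2$, we get
$$\|Q_\nu w\|_{M_t}\le(e^\sigma+3\sigma)\|w\|_{M_t}\le e^{4\sigma}\|w\|_{M_t}.$$

*All projections.* Every ancestor of $\nu$ contains $[a,b]$. Hence, for all $x\in\mathbb R^k$ and $t\in[a,b]$,
$$\|P_\nu x\|_{M_t}\le e^{4\sigma h}\|x\|_{M_t}\le2\|x\|_{M_t}.\tag{5}$$
Write $x-P_\nu x=\sum_\omega(I-Q_\omega)P_{\omega^*}x$, where $\omega$ ranges over $\nu$ and its ancestors. We have $\Delta_\nu\preceq\Delta_\omega$. Applying (4) and (5) at the left endpoint of each $\omega$ gives
$$\|x-P_\nu x\|_{\Delta_\nu}\le6\sigma h\|x\|_{M_b}.\tag{6}$$

*Decoding.* Estimate $\|x\|_{\Delta_\nu}^2$ by $\|P_\nu x\|_{A'_\nu}^2-\|P_\nu x\|_{A_\nu}^2$. By (5), this estimate is within $16\sigma\|x\|_{M_b}^2$ of $\|P_\nu x\|_{\Delta_\nu}^2$. By (5) and (6),
$$\big|\|P_\nu x\|_{\Delta_\nu}^2-\|x\|_{\Delta_\nu}^2\big|\le6\sigma h\|x\|_{M_b}\cdot3\|x\|_{M_b}.$$
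The total error for $\nu$ is at most $34\sigma h\|x\|_{M_b}^2$.

The interval $[0,t]$ splits into at most $h$ nodes, each with $b\le t$. Adding their estimates to $A_{\rm root}$ gives a form $\hat M_t$, determined by the code, with
$$-0.18\eta M_t\preceq\hat M_t-M_t\preceq0.18\eta M_t,$$
because $2\sigma+34\sigma h^2\le36\sigma h^2=0.18\eta$.

Suppose that a second sequence $(L'_t)$ has the same code. Then $M_t\preceq(1+\eta/2)M'_t$, and by Step 1 the kernels of $L_t$ and $L'_t$ agree. On the orthogonal complement of this kernel, $I/\kappa\preceq L'_t$. Hence $L_t\preceq(1+\eta)L'_t$, and by symmetry $d(L_t,L'_t)\le\eta$. □

## 3. Distributed Tracking

Algorithm 1 begins by describing the last matrix of the sequence, which an online site has not yet seen. In this section we remove the need to know the future and then prove the upper bounds.

**Overview.** Both parties keep a list of candidate histories, as in the halving algorithm (Littlestone, 1988). We want every long message to eliminate a correspondingly large share of the list. The difficulty is that a candidate matches the input only approximately, so all candidates near the current state must survive. We obtain suitable messages by region growing, in the style of Awerbuch & Peleg (1990) and Seymour (1995).

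**Lemma 3.** *Suppose that a class of length-$N$ sequences in a metric space has an $\eta$-code of length $\beta$. The site receives a member $x_1,\dots,x_N$ one term at a time. There is a deterministic one-way protocol that sends at most $2\beta+2N$ bits in total and, at each step $t$, gives the coordinator a point within $2\eta(1+\log_2(\beta+1))$ of $x_t$.*

*Proof.* Let $\mathcal C$ initially contain one member of the class for each codeword in use. At step $t$, for a set $R$ of points, define
$$U(R)=\{c\in\mathcal C:\ d(c_t,x)\le\eta\text{ for some }x\in R\},\qquad\pi(R)=|U(R)|/|\mathcal C|.$$

Both parties build the same clusters, without using $x_t$. Start with the set $R$ of all points $x$ for which $U(\{x\})\ne\emptyset$. While $R$ is nonempty, do the following.

1. Pick $z\in R$ by a fixed rule, and let $R_j=\{x\in R:d(x,z)\le2j\eta\}$.
2. Take the least $j\ge0$ with $\pi(R_{j+1})^2\le2\pi(R_j)$.
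3. Make $R_{j+1}$ a cluster with center $z$, and remove it from $R$.

The quantity $\log_2(2/\pi(R_j))$ lies in $[1,\beta+1]$, and it at least halves whenever the test in item 2 fails. So $j\le\log_2(\beta+1)$, which gives the claimed radius.

After the removal, the triangle inequality shows that no remaining point is within $\eta$ of $c_t$ for any $c\in U(R_j)$. The sets $U(R_j)$ of different rounds are therefore disjoint and nonempty. The process terminates, and the clusters $K$ satisfy
$$\sum_K\pi(K)^2/2\le1.$$
By Kraft's inequality, they have prefix-free names of length at most $2\log_2(1/\pi(K))+2$.

The site sends the name of the cluster $K$ that contains $x_t$. The coordinator outputs its center, and both replace $\mathcal C$ by $U(K)$. The candidate that shares a codeword with the full input always survives, so $x_t$ always lies in a cluster. The product of the $N$ values $\pi(K)$ is thus at least $2^{-\beta}$, which bounds the total length. □

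**Recording Only Significant Changes.** The site *records* its first state, and afterwards every state at distance more than $\epsilon/2$ from the last recorded one. Only recorded states are passed to Lemma 3.

In a monotone sequence of $\kappa$-bounded Laplacians on $k$ vertices, the number of consecutive pairs $L\preceq L'$ at distance more than $\epsilon/2$ is
$$O(k\epsilon^{-1}\log(2\kappa)).\tag{7}$$
To see this, note that the kernel changes fewer than $k$ times. For any other such pair, some nonzero $x$ orthogonal to the kernel has $\|x\|_{L'}^2\ge(1+\epsilon/2)\|x\|_L^2$. Since $\|x\|_M^2\le2\|x\|_L^2$, we get $\det M'\ge(1+\epsilon/4)\det M$. The determinant grows by a factor of at most $(2\kappa^2)^k$ overall.

*Proof.* (Theorem 2(a)) Pad every recorded sequence to the length $N$ given by (7), by repeating its last term. Apply Thm. 3 and Lemma 3 in the space of Laplacians, with $\eta=\epsilon/(C\log(2k\kappa/\epsilon))$ for a large constant $C$. The coordinator is then within $\epsilon/2$ of the last recorded state, and hence within $\epsilon$ of the current one. □

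*Proof.* (Theorem 1) A state is now a port set together with a Laplacian on it. States with different port sets are at infinite distance. Assume first that a bound $K\ge k+\mu$ is known. We give a short $\eta$-code for the recorded sequences, fixing for each one a run that produces it.

Suppose that the run has at most $K$ deletions. Call an edge *transient* if it is ever deleted, counting a reinserted edge as a new edge. Let $Y$ consist of the final ports and the endpoints of transient edges, so $|Y|\le3K$. At time $t$, let $F_t$ be the transient edges present and $G_t^\circ$ the remaining edges. By (1),
$$SC(G_t,X_t)=SC\big(SC(G_t^\circ,Y)+L_{F_t},\ X_t\big).\tag{8}$$

The graphs $G_t^\circ$ only grow, and the pair $(F_t,X_t)$ changes at most $3K$ times. If this pair is unchanged between two consecutive records, then by (8) the matrix $SC(G_t^\circ,Y)$ has moved by more than $\epsilon/2$. By (7), there are at most $N=O(K\epsilon^{-1}\log n)$ records. Pad the sequence to this length.

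The code consists of three parts:

- the set $Y$, and the first record at which each port is present;
- for each transient edge, its endpoints, the range of records in which it is present, and its weight rounded down to a power of $e^\eta$;
- the code of Thm. 3 for $SC(G_t^\circ,Y)$ at the recorded times.

Its length is $\tilde O(K/\eta^4)$. Sums and Schur complements preserve $\approx_\eta$, so by (8) it is an $\eta$-code.

If the run instead has at most $K$ insertions, call the inserted edges transient. The graphs $G_t^\circ$ then only shrink, and we apply Thm. 3 and (7) in reverse time order. One more bit says which case holds. The site need not know the case or the set $Y$ while it runs, because Lemma 3 requires only that the code exists. Taking $\eta=\epsilon/(C\log(Kn/\epsilon))$ in that lemma gives a protocol of cost $\tilde O(K/\epsilon^4)$.

If $K$ is unknown, restart from the current graph whenever the current value of $|X|+\min(m^+,m^-)$ exceeds $K$, and raise $K$ to the next sufficient power of two. A flag bit in each message signals a restart. The costs form a geometric series. □

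*Proof.* (Corollary 1) Let $G_i$ be the local graph of site $i$. Let $X$ consist of $T$ and all vertices that have been boundary vertices so far. By the decomposability theorem of Zhu et al. (2021, Thm. 6), which also follows from (1), $SC(G,X)=\sum_iSC(G_i,X)$. Each site runs Thm. 1 to maintain $H_i\approx_\epsilon SC(G_i,X)$, and the coordinator outputs $SC(\sum_iH_i,T)$. □

## 4. Lower Bounds

**Schur Complements.** One snapshot already requires $\Omega(k/\epsilon^2)$ bits when $\epsilon>k^{-1/2}$ (Andoni et al., 2016). Repeatedly inserting and deleting an edge between two otherwise isolated ports forces $\Omega(\mu)$ messages. Both terms of Thm. 1 are therefore necessary.

**Monotone Laplacians.** The construction uses the identity
$$(u+\gamma v)(u+\gamma v)^T+(u-\gamma v)(u-\gamma v)^T=2uu^T+2\gamma^2vv^T.$$
The first update displays a vector $v$ at strength $\gamma$, slightly above $\epsilon$. The second leaves a residue of strength only $\gamma^2$. A Laplacian can hold about $\gamma^{-4}$ random residues at once. They can all be erased by raising the spectrum by $O(\gamma^2)$, and we can afford this $\gamma^{-2}$ times. In total, $\gamma^{-6}$ random vectors are displayed.

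*Proof.* (Theorem 2(b)) Let $\ell$ be the largest multiple of 6 with $2^{-\ell/6}\ge120\epsilon\ell$. Put
$$p=2^\ell,\qquad\gamma=p^{-1/6},\qquad q=\gamma^{-4}.$$
Then $p=\Theta((\epsilon\log(1/\epsilon))^{-6})$ and $p\le k$. As $\epsilon$ is small, $\ell$ is large. We first work on the vertices $0,\dots,p-1$.

*The vectors $u_t$.* Let $u_j(x)=(-1)^{\langle j,x\rangle}/\sqrt p$ be the Walsh vectors, where the inner product is over binary digits. The projection $\Theta_i=\sum_{j<2^i}u_ju_j^T$ has entry $2^i/p$ when $x\equiv y\pmod{2^i}$, and zero otherwise. So $I-\Theta_i$ is a Laplacian. Write $C=I-\Theta_0$.

The sum of $u_ju_j^T$ over any aligned block of $2^i$ indices agrees with $\Theta_i$ up to the signs of its entries. Also, $\{0,\dots,t\}$ is a disjoint union of aligned blocks of distinct lengths. This gives the classical bound on Walsh partial sums (see Fine, 1949):
$$\sum_{j=1}^tu_ju_j^T\le\sum_{i=0}^\ell\Theta_i\quad\text{entrywise.}\tag{9}$$

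*The vectors $v_t$.* For $1\le t<p$, choose $v_t\in\{\pm p^{-1/2}\}^p$ with $v_t(2x+1)=-v_t(2x)$. Each has $p/2$ free signs and is orthogonal to $\mathbf 1$. Split the indices into consecutive batches of $q$, the last one shorter. Call the choice *good* if, for every prefix of every batch, the sum $\sum v_jv_j^T$ satisfies

1. $\sum v_jv_j^T\preceq\alpha C$, where $\alpha$ is a large absolute constant;
2. every off-diagonal entry is at most $\ell\sqrt q/(2p)$.

A $q\times p/2$ matrix of independent signs has norm $O(\sqrt p)$ except with probability $2e^{-p}$ (Vershynin, 2018, Thm. 4.4.5). This handles condition 1. In condition 2, the entries for pairs $\{2x,2x+1\}$ are negative. Every other entry fails with probability at most $e^{-\ell^2/8}$ by Hoeffding's inequality, and there are at most $p^3$ such events. Hence at least half of all choices are good.

*The sequence.* For a good choice, define $L_0,L_1^+,L_1,L_2^+,\dots,L_{p-1}$ by
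$$L_0=2\ell C+2\sum_{i=0}^\ell(I-\Theta_i),\qquad L_t^+=L_{t-1}+(u_t+\gamma v_t)(u_t+\gamma v_t)^T,$$
$$L_t=L_0+2\sum_{j=1}^tu_ju_j^T+2\gamma^2\Big(\alpha\lfloor t/q\rfloor C+\sum_{j=q\lfloor t/q\rfloor+1}^tv_jv_j^T\Big).$$
The difference $L_t-L_t^+$ is $(u_t-\gamma v_t)(u_t-\gamma v_t)^T$, plus $2\gamma^2(\alpha C-\sum_{j=t-q+1}^tv_jv_j^T)$ when $q$ divides $t$. By condition 1, the sequence is increasing.

All the matrices annihilate $\mathbf 1$. By (9), condition 2 and $\gamma^2\sqrt q=1$, the off-diagonal entries of $L_t$ are at most $-\ell/p$. Passing to $L_{t+1}^+$ adds at most $4/p$ to an entry. So all the matrices are Laplacians.

Since $\gamma^2p/q=1$, their nonzero eigenvalues lie in $[2\ell,\,4\ell+4+4\alpha]\subseteq[2\ell,5\ell]$. After division by $2\ell$, which does not affect $d$, they are 3-bounded.

*Separation.* Suppose that two good sequences are within distance $2\epsilon$ at every step. Corresponding matrices then differ by at most $15\epsilon\ell$ in norm. Put $y=u_t+\gamma v_t$ and $y'=u_t+\gamma v'_t$. Comparing the increments $L_t^+-L_{t-1}$ gives
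$$30\epsilon\ell\ge\|yy^T-y'y'^T\|\ge\tfrac12\|y+y'\|\,\|y-y'\|\ge\tfrac\gamma2\|v_t-v'_t\|.$$
Thus $\|v_t-v'_t\|\le1/2$ for all $t$, and the two choices differ in at most a $1/16$ fraction of their signs.

*Counting.* Run $g=\lfloor k/p\rfloor$ disjoint copies simultaneously, leaving any other vertices isolated. There are $b_0=g(p-1)p/2=\Omega(kp)$ free signs and at least $2^{b_0-g}$ good inputs. Fix the coins of the protocol so that it succeeds on two thirds of these inputs. The coordinator's replies and outputs are now determined by the site's messages and their timing.

By separation, the successful inputs with a given transcript lie in a Hamming ball of radius $b_0/16$, which has at most $2^{b_0/2}$ points. With at most $b$ bits spread over fewer than $2p$ steps, there are at most $3^{b+2p}$ transcripts. Therefore
$$3^{b+2p}\ge\tfrac23\,2^{b_0/2-g},$$
and $b=\Omega(kp)$. □

**Discussions.** The same construction shows that Thm. 2(a) cannot be achieved by listing the edge changes of a graph on the $k$ vertices. Take $k=p=2^\ell$, $L_t=L_0+2\sum_{j=1}^tu_ju_j^T$ and $\epsilon=1/(20\ell)$. Any Laplacians $H_t\approx_\epsilon L_t$ satisfy $\|H_t-L_t\|\le1/2$, so $u_t^T(H_t-H_{t-1})u_t\ge1$. Each edge has weight $O(\ell)$ and contributes $O(\ell/k)$ to this quantity. Hence $\Omega(k^2/\log k)$ edge changes are needed in total, although $\tilde O(k)$ bits suffice.

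## 5. Conclusion and Future Work

For polynomially bounded weights and constant accuracy, following a Schur complement through any sequence of insertions, or of deletions, costs only poly-logarithmically more communication than sending it once. For general monotone Laplacians with polynomially bounded nonzero spectrum and $k\ge\epsilon^{-6}$, the optimal dependence on the accuracy is $\epsilon^{-6}$, up to poly-logarithmic factors.

Two questions remain open. For Schur complements under insertions, we have placed the exponent of $1/\epsilon$ only between 2 and 4. In addition, Lemma 3 maintains exponentially many candidates, and we do not know a polynomial-time protocol with nearly linear communication.
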